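\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KS}{\operatorname{KS}}
\newcommand{\nm}[1]{\Vert #1\Vert_\infty}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The Best Gaussian Approximation for\\ High-dimensional Self-normalized Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This manuscript determines how fast the dimension $d$ may grow with the sample size $n$ if the maximum of $d$ self-normalized sums is to be distributed approximately as the maximum norm of \emph{some} centered Gaussian vector. Suppose that the largest standardized coordinate has a bounded $q$-th moment, with no restriction on the correlations. Then $\log d=o(n^{(q-2)/(2q-2)})$ suffices, and every larger order fails. The threshold is $n^{1/4}$ for third moments and $n^{1/2}$ for bounded data, whereas the Gaussian vector with matching moments stops at $n^{1/7}$ and $n^{1/3}$. For symmetric data with third moments, a Gaussian vector with a $d\times d$ correlation matrix works up to $n^{1/5}$. The main tool is an approximate form of Ehrhard's inequality that holds for every sum of independent bounded random vectors, even when the central limit theorem fails.
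\end{abstract}

\section{Introduction}
Given independent and identically distributed (IID) random vectors $X_1,\ldots,X_n$ in $\R^d$, we study the largest of their $d$ self-normalized sums,
\[
\nm{T_n}=\max_{1\le j\le d}\frac{|\sum_{i=1}^nX_{ij}|}{(\sum_{i=1}^nX_{ij}^2)^{1/2}},\qquad 0/0:=0 .
\]

For $d=1$, the normal approximation of this statistic is well understood. \citet{GGM} characterized the laws for which a self-normalized sum is asymptotically standard normal, \citet{BG} proved the Berry--Esseen bound, and \citet{JSW} obtained moderate deviations under finite moments.

For dependent coordinates and growing $d$, \citet{CTUK} proved a Berry--Esseen bound that vanishes for $\log d=o(n^{1/10})$ when the largest standardized coordinate has a bounded third moment. The range has since been extended to $\log d=o(n^{1/7})$ under this condition \citep{CC,WGZ}, the second paper assuming a gap between the correlations and $\pm1$. \citet{SZ} found the exact order of the error over rectangles in terms of marginal moments and such a gap. The corresponding problem for ordinary bounded sums was settled by \citet{CCKK} and \citet{HC}. In all of these works, the Gaussian vector is dictated by the second moments of the data, possibly after truncation.

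\citet{CTUK} also proposed to let the Gaussian vector be chosen freely. This manuscript asks what the freedom is worth. Writing $\KS$ for the Kolmogorov--Smirnov distance, we compare three errors, of which the first two are theirs:
\begin{itemize}
\item \textbf{Moment matching:} $\Delta_n^X:=\KS(\nm{T_n},\nm{Z^X})$, where $Z^X\sim N(0,\operatorname{Corr}(X_1))$.
\item \textbf{Best correlation matrix:} $\Delta_n:=\inf_Z\KS(\nm{T_n},\nm{Z})$, over centered Gaussian vectors in $\R^d$ with unit variances.
\item \textbf{Best Gaussian vector:} $\Delta_n^\star:=\inf_Z\KS(\nm{T_n},\nm{Z})$, over centered Gaussian vectors of any finite dimension and any covariance.
\end{itemize}
Clearly $\Delta_n^\star\le\Delta_n\le\Delta_n^X$. We show that both infima tend to zero in dimensions where $\Delta_n^X$ can tend to one, and we find the sharp dimension threshold for $\Delta_n^\star$. To our knowledge, neither infimum was known to admit a larger order of $\log d$ than moment matching.

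The result on $\Delta_n^\star$ concerns the shape of the distribution. The inequality of \citet{Ehr} implies that $t\mapsto\Phi^{-1}(\Pb(\nm{Z}\le t))$ is concave for every Gaussian vector $Z$. We prove that sums of independent vectors inherit this concavity with a much smaller error than that of the central limit theorem (CLT). For standardized sums with summands bounded by $\delta$, the CLT requires $\delta\log^{3/2}d\to0$ in the worst case, while concavity requires only $\delta\log d\to0$.

\paragraph{Notation.} Throughout, $L=\log(ed)$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. The standard normal distribution function and density are $\Phi$ and $\varphi$. The distance $\dist(x,A)$ from a point to a set is taken in the norm $\nm{x}=\max_j|x_j|$.

\section{Main Results}
Rescaling a coordinate does not change $T_n$. We therefore state the bounds for the self-normalized sums of IID vectors $Y_1,\ldots,Y_n$ with $\E Y_{1j}^2=1/n$ for all $j$. These vectors need not be centered. For $\delta>0$, let
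\[
\omega_n(\delta):=n\,\E\big[\nm{Y_1}^2\ind{\nm{Y_1}>\delta}\big].
\]

\begin{theorem}\label{thm:main}
For every $\delta>0$,
\[
\Delta_n^\star\le C\Big(L\delta+L\,\omega_n(\delta)+nL^{1/2}\nm{\E Y_1}\Big)^{1/8}.
\]
\end{theorem}

\begin{theorem}\label{thm:corr}
If $Y_1$ and $-Y_1$ have the same law, then for every $\delta>0$,
\[
\Delta_n\le C\Big(L^{3/2}\delta+L\,\omega_n(\delta)\Big)^{1/4}.
\]
\end{theorem}

\begin{corollary}\label{cor:moments}
Let $X_1$ be centered with variances $\sigma_j^2\in(0,\infty)$. For $q\in(2,\infty]$, let $B_q$ be the $L^q$ norm of $\max_j|X_{1j}/\sigma_j|$. With the exponents read as limits when $q=\infty$,
\[
\Delta_n^\star\le C\left(\frac{B_q^{q/(q-1)}\log(ed)}{n^{(q-2)/(2q-2)}}\right)^{1/8}.
\]
If $X_1$ is also symmetric and $q<\infty$, then
\[
\Delta_n\le C\left(\frac{B_q^{2q}\log^{3q-4}(ed)}{n^{q-2}}\right)^{1/(8q-8)}.
\]
\end{corollary}

The first of these bounds gives the right order of $\log d$ for every $q$.

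\begin{theorem}\label{thm:sharp}
Fix $q\in(2,\infty]$ and let $\log d/n^{(q-2)/(2q-2)}\to\infty$. For all large $n$, there is a symmetric law on $\R^d$ with $B_q\le2$ and $\Delta_n^\star\ge c$.
\end{theorem}

Theorem~\ref{thm:main} rests on the following inequality, which involves neither self-normalization nor identical distributions.

\begin{theorem}[Ehrhard's inequality for sums]\label{thm:ehrhard}
Let $\xi_1,\ldots,\xi_n$ be independent vectors in $\R^d$ with $\nm{\xi_i}\le\delta$. Put $S=\sum_i\xi_i$ and $\sigma^2=\E\max_j\sum_i\xi_{ij}^2$. For $0<\eta\le1/10$, let
\[
\epsilon=C\big(\eta^{-1}\sqrt{\delta\sigma}+\eta^{-2}\delta\sqrt L\big).
\]
If closed convex sets $A_+,A_-$ and numbers $z_+,z_-$ satisfy $\Pb(S\in A_\pm)\ge\Phi(z_\pm)+\eta$, then
\[
\Pb\left(\dist\Big(S,\frac{A_++A_-}{2}\Big)\le\epsilon\right)\ge\Phi\Big(\frac{z_++z_-}{2}\Big)-3\eta .
\]
\end{theorem}

\begin{remark}[On the growth of the dimension]
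When $B_q$ is bounded, the admissible ranges are $\log d=o(n^\kappa)$ with the following exponents $\kappa$.
\begin{center}
\begin{tabular}{lccc}
 & general $q$ & $q=3$ & $q=\infty$\\\hline
$\Delta_n^X$ (upper limit, Remark~\ref{rem:matching}) & $(q-2)/(3q-2)$ & $1/7$ & $1/3$\\
$\Delta_n$ (sufficient for symmetric laws) & $(q-2)/(3q-4)$ & $1/5$ & $1/3$\\
$\Delta_n^\star$ (sharp) & $(q-2)/(2q-2)$ & $1/4$ & $1/2$
\end{tabular}
\end{center}
The class of Gaussian vectors has to be enlarged in order to pass $n^{1/3}$ for general laws. Indeed, for independent skewed coordinates and $\log d\asymp n^{1/3}$, the two-sided marginal tails exceed the normal ones by a constant factor \citep[Remark 2.2]{WGZ}. The inequality of \citet{Sid} then keeps $\Delta_n$ away from zero.
\end{remark}

\begin{remark}[On infinite variance]
Take $Y_{ij}=X_{ij}\ind{X_{ij}^2\le a_j^2n}/(a_j\sqrt n)$, where $a_j>0$ is chosen so that $\E Y_{1j}^2=1/n$, as in \citet{BG} and \citet{CTUK}. A union bound and the choice $\delta^2=n\E\nm{Y_1}^3$ give, for the statistic computed from $X$,
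\[
\Delta_n^\star\le n\Pb\Big(\max_j\frac{X_{1j}^2}{a_j^2}>n\Big)+C\big(nL^{1/2}\nm{\E Y_1}\big)^{1/8}+C\big(nL^2\,\E\nm{Y_1}^3\big)^{1/16}.
\]
The bound of \citet{CTUK} on $\Delta_n$ has $L^{5/2}$ and $L^5$ in place of $L^{1/2}$ and $L^2$, with larger outer exponents.
\end{remark}

\subsection{Sketch of the proof}
For Theorem~\ref{thm:main}, we first replace $\nm{T_n}$ by the maximum of $2d$ ordinary sums, by expanding the denominators. Observations larger than $\delta$ can move this maximum too far to be discarded. However, their effect is almost deterministic once the small observations are given. We therefore \emph{freeze} them at one typical realization, which turns them into constant shifts. What remains is a convex function of a sum of bounded vectors, and Theorem~\ref{thm:ehrhard} shows that its law is close to that of a convex function of one normal variable. If the maximum is large compared with its fluctuations, such a law is close to that of a Gaussian norm. Otherwise, moment matching already works.

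For Theorem~\ref{thm:corr}, we freeze the large observations and apply the CLT to the small ones. Each frozen shift is then reproduced by splitting a coordinate into several nearly equal copies. This adds only $o(d)$ coordinates, and a random deletion restores the dimension.

\section{Comments on the proof technique and refinements}
The idea behind Theorem~\ref{thm:ehrhard} is easiest to see for Brownian motion. We run two copies of the process with opposite drifts $\pm u$, so that their average is the original process. Let $f^\pm$ be $\Phi^{-1}$ of the probability that a copy would end in $A_\pm$ with no further drift. One can choose $u$ so that $\Phi((f^++f^-)/2)$ is a martingale, and this gives Ehrhard's inequality. The computation is a stochastic form of the proof of \citet{Bor}, and it is close in spirit to the game of \citet{vH}.

A general summand cannot be given a drift. Instead we resample it with a small probability, in the manner of the sequential couplings of \citet{Mar}. The original sum is then no longer the average of the two copies. The discrepancy is too large in the maximum norm, but most of it comes from auxiliary coin tosses. By convexity, this part matters in only one direction, which is determined by the original sum and is thus independent of the coins. This is where the factor $\sqrt{\log d}$ is gained.

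Three points remain unresolved. First, we do not determine the threshold for $\Delta_n$ itself. For symmetric laws with third moments it lies between $n^{1/5}$ and $n^{1/4}$, and our proof of Theorem~\ref{thm:corr} uses symmetry. Second, we have not optimized the exponents $1/8$ and $1/4$, and the known bounds on $\Delta_n^X$ are smaller when $d$ is polynomial in $n$. Third, our Gaussian vectors depend on the unknown law through more than its covariance, so the results do not by themselves supply critical values.

\section{Proofs of the Main Results}
Write $M=\nm{T_n}$, $S=\sum_iY_i$, $W=\nm S$, $m=\E W$ and $V_j^2=\sum_iY_{ij}^2$. Split $Y_i=\bar Y_i+\hat Y_i$, where $\bar Y_i=Y_i\ind{\nm{Y_i}\le\delta}$, and define $\bar S$, $\hat S$ and $\bar V_j^2$ accordingly. Put
\[
\zeta=\max_j|V_j^2-1|,\qquad Q=\sum_i\nm{\hat Y_i}^2,\qquad p=\Pb(\nm{Y_1}>\delta).
\]
Let $\rho$ be the quantity in parentheses in the theorem being proved, and let $\eta=\rho^{1/4}$. We may assume that $\rho$ is below a small absolute constant. In both Theorems~\ref{thm:main} and~\ref{thm:corr},
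\begin{equation}\label{eq:standing}
\delta\le\rho/L,\qquad \E Q=\omega_n(\delta)\le\rho/L,\qquad \nm{\E S}\le\rho/\sqrt L .
\end{equation}

We realize the sample as $Y_i=(1-I_i)A_i+I_iB_i$ with independent ingredients. Here $I_i$ is Bernoulli$(p)$, and $A_i$ and $B_i$ have the law of $Y_1$ given $\nm{Y_1}\le\delta$ and $\nm{Y_1}>\delta$, respectively ($B_i=0$ if $p=0$). Let $(I',B')$ be an independent copy of $(I,B)$, and set
\[
Y_i'=(1-I_i')A_i+I_i'B_i',\qquad K'=\sum_iI_i'.
\]
We often use the elementary inequality
\begin{equation}\label{eq:transfer}
\KS(U,U'')\le\Pb(|U-U'|>\epsilon)+\KS(U',U'')+\sup_t\Pb(t\le U''\le t+\epsilon).
\end{equation}
The lemmas are proved in Section~\ref{sec:lemmas}, and Theorem~\ref{thm:ehrhard} in Section~\ref{sec:ehrhard}. We also need the following CLT.

\begin{proposition}[{\citealp[Theorem 1.1]{HC}; see also \citealp[Theorem 1]{CCKK}}]\label{prop:clt}
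Let $U$ be a sum of independent centered vectors in $\R^d$, each bounded by $\delta$ in the maximum norm, with $\Var(U_j)=1$ for all $j$. If $G\sim N(0,\Var(U))$, then $|\Pb(U\in A)-\Pb(G\in A)|\le C\delta L\,\E\nm G$ for every rectangle $A$.
\end{proposition}
By rescaling the coordinates, the same bound holds when the variances lie in $[1/4,4]$.

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:main}]
\emph{Step 1: linearization.} Define
\[
F=\max_j\Big\{|S_j|-\frac m2(\bar V_j^2-1)\Big\}.
\]
Replacing $\bar V_j$ by $V_j$ changes $F$ by at most $mQ$. Suppose that $\zeta\le1/2$. Both $|S_j|/V_j$ and $|S_j|-m(V_j^2-1)/2$ are within $(W+m)\zeta$ of $|S_j|$. Hence an index that maximizes either of them satisfies $W-2(W+m)\zeta\le|S_j|\le W$. Since $V_j^{-1}=1-(V_j^2-1)/2+O(\zeta^2)$, it follows that
\[
|M-F|\le C\big(|W-m|\,\zeta+m\zeta^2+mQ\big).
\]
By Lemma~\ref{lem:moments}, we have $m\le C\sqrt L$ and, outside an event of probability $C\eta$,
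\begin{equation}\label{eq:good}
|W-m|\le\frac1\eta,\qquad \zeta\le\frac{\rho}{\eta\sqrt L},\qquad Q\le\frac{\rho}{\eta L}.
\end{equation}
On the event \eqref{eq:good}, $|M-F|\le C\eta/\sqrt L$ and $|M-W|\le W\zeta\le C\rho^{1/2}$.

\emph{Step 2: freezing.} For $y\in\R^d$, let $\Xi(y)\in\R^{2d}$ have the coordinates $\pm y_j-\frac m2y_j^2\ind{\nm y\le\delta}$. Then $F=m/2+\max_k\sum_i\Xi_k(Y_i)$. Also $\nm{\Xi(y)}\le2\nm y$, because $m\delta\le C\rho$. Let $F'$ be the same function of $Y'$. By Lemma~\ref{lem:freeze}, the bound $p\le2\rho$ and Markov's inequality, we can fix a value of $(I',B')$ for which
\[
K'\le n/2\qquad\text{and}\qquad\E(F-F')^2\le C\rho/L .
\]
The law of $(A,I,B)$ is unaffected. We now have $F'=\max_{k\le2d}(h_k+S_k')$, where $h$ is deterministic and $S'$ is the sum of the $n-K'$ vectors $\xi_i=\Xi(A_i)-\E\Xi(A_i)$ with $I_i'=0$. These are IID and bounded by $4\delta$.

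By Lemma~\ref{lem:moments}, $n\E A_{1j}^2\in[1/2,2]$ and $|\E A_{1j}|\le C\rho/\sqrt n$. Moreover, $mA_{1j}^2\le C\rho|A_{1j}|$. Therefore $\Var(S_k')\in[1/8,8]$. The maximal inequality \eqref{eq:bernstein} below gives $\E\nm{S'}\le C\sqrt L$ and $\E\max_k\sum_i\xi_{ik}^2\le C$. Let $H$ be the distribution function of $F'$. By Lemma~\ref{lem:anti},
\begin{equation}\label{eq:antiF}
\sup_t\Pb(t\le F'\le t+\epsilon)\le C(\epsilon+\delta)\sqrt L\qquad\text{for all }\epsilon\ge0 .
\end{equation}
Step 1, Chebyshev's inequality and \eqref{eq:transfer} with $\epsilon=C\eta/\sqrt L$ now yield
\begin{equation}\label{eq:MF}
\KS(M,F')\le C\eta .
\end{equation}

\emph{Step 3: concavity.} Apply Theorem~\ref{thm:ehrhard} to $S'$ and the sets $A_\pm=\{x:\max_k(h_k+x_k)\le t_\pm\}$. Its enlargement is at most
\[
C(\eta^{-1}\rho^{1/2}+\eta^{-2}\rho)/\sqrt L\le C\eta/\sqrt L,
\]
and by \eqref{eq:antiF} this costs at most $C\eta$ in probability. Thus, with $\theta=C\rho^{1/8}$,
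\begin{equation}\label{eq:midpoint}
H(t_\pm)\ge\Phi(z_\pm)+\theta^2\quad\Longrightarrow\quad H\Big(\frac{t_++t_-}2\Big)\ge\Phi\Big(\frac{z_++z_-}2\Big)-\theta^2 .
\end{equation}
The jumps of $H$ are at most $\theta$ by \eqref{eq:antiF}. Since $\Var(W)\le C$, Step 1 and \eqref{eq:MF} give $H(m-\ell)<\theta$ and $H(m+\ell)>1-\theta$ for $\ell=C\theta^{-1/2}$. Lemma~\ref{lem:realize} therefore proves the theorem whenever $m\ge g_0/5$, where $g_0=C\rho^{-5/16}$ with a large enough constant.

\emph{Step 4: small maxima.} Suppose that $m<g_0/5$. Let $G\sim N(0,\Var(\bar S))$. Its variances lie in $[1/4,1]$. We claim that $\E\nm G\le g_0$. If not, we can add coordinates one at a time to find a set $J$ with $\E\max_{j\in J}|G_j|\in(g_0,g_0+1]$. This maximum has variance at most one by the Gaussian Poincar\'e inequality. Applying Proposition~\ref{prop:clt} to the coordinates in $J$, we get
\[
\Pb\big(\nm{\bar S-\E\bar S}\ge g_0/2\big)\ge1-4/g_0^2-C\rho g_0\ge1/2 .
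\]
Then $m\ge g_0/4-C\sqrt\rho$ by Lemma~\ref{lem:moments}, which is a contradiction.

Proposition~\ref{prop:clt} now gives $\KS(\nm{\bar S-\E\bar S},\nm G)\le C\rho g_0$. By \eqref{eq:good} and Lemma~\ref{lem:moments}, outside an event of probability $C\rho^{1/8}$,
\[
\big|M-\nm{\bar S-\E\bar S}\big|\le W\zeta+\nm{\hat S-\E\hat S}+\nm{\E S}\le C\rho^{7/16}.
\]
Lemma~\ref{lem:anti} for $(G,-G)$ and \eqref{eq:transfer} show that $\KS(M,\nm G)\le C(\rho^{1/8}+\rho^{7/16}g_0)\le C\rho^{1/8}$.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:corr}]
Here $\delta\le\rho/L^{3/2}$, so Lemma~\ref{lem:moments} gives $\E\zeta\le C\rho/L$. Hence $|M-W|\le\eta/\sqrt L$ outside an event of probability $C\eta$.

\emph{Step 1: freezing.} Put $S'=\sum_i(1-I_i')A_i$, $U=\sum_iI_i'B_i'$ and $h_j=|U_j|$. By symmetry, $(I',-B')$ is also an independent copy of $(I,B)$. Lemma~\ref{lem:freeze} therefore applies to both $\nm{S'+U}$ and $\nm{S'-U}$. The larger of the two is
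\[
W'=\max_j\big(|S_j'|+h_j\big),\qquad\text{and so}\qquad\E(W-W')^2\le C\rho/L .
\]
Let $\tau^2=\rho^{3/4}/L$ and $N_j=\lfloor\exp\{h_j^2/(2\tau^2)\}\rfloor\ge1$. Given $I'$ and the vectors $B_i'$ up to sign, $U_j$ is a Rademacher sum with variance at most $Q'=\sum_iI_i'\nm{B_i'}^2$. When $Q'\le\tau^2/2$, the conditional mean of $N_j$ is thus at most $(1-Q'/\tau^2)^{-1/2}\le1+Q'/\tau^2$. Also $\E Q'/\tau^2\le\eta$. By Markov's inequality, we can fix a value of $(I',B')$ for which
\[
\E(W-W')^2\le C\rho/L,\qquad|K'-np|\le C\sqrt n,\qquad d':=\sum_jN_j\le(1+C\eta)d .
\]
Since $n^{-1/2}\le2\delta$ by Lemma~\ref{lem:moments}, the centered sum $S'$ satisfies
\[
\Var(S_j')=\frac{n-K'}{n-np}\,n\E\bar Y_{1j}^2=1+O(\rho/L).
\]
Let $G\sim N(0,\Var(S'))$ and $W''=\max_j(|G_j|+h_j)$. Proposition~\ref{prop:clt} gives $\KS(W',W'')\le C\rho$. Lemma~\ref{lem:anti} gives $\Pb(t\le W''\le t+\epsilon)\le C\epsilon\sqrt L$. By \eqref{eq:transfer}, $\KS(M,W'')\le C\eta$.

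\emph{Step 2: removing the shifts.} Let $\gamma_1,\gamma_2,\ldots$ be independent standard normal variables, independent of $G$. Define a $d'$-dimensional Gaussian vector with unit variances by
\[
Z_{jk}=\sqrt{1-\tau^2}\,\frac{G_j}{\sqrt{\Var(G_j)}}+\tau\gamma_k,\qquad j\le d,\quad k\le N_j .
\]
We have $|\tau\sqrt{2\log N_j}-h_j|\le2\tau$. With $\Gamma$ as in Lemma~\ref{lem:records}, it follows that
\[
\big|\nm Z-W''\big|\le\tau(\Gamma+2)+C(\tau^2+\rho/L)\nm G .
\]
The right side has second moment at most $C\tau^2$. It therefore exceeds $\eta/\sqrt L$ with probability at most $C\tau^2L/\eta^2=C\eta$, and so $\KS(\nm Z,W'')\le C\eta$.

Finally, keep a uniformly random set of $d$ coordinates of $Z$. The maximum is unchanged with probability at least $d/d'\ge1-C\eta$. Some deterministic set of $d$ coordinates does at least as well, and it gives $\Delta_n\le C\eta$.
\end{proof}

\begin{proof}[\bfseries Proof of Corollary~\ref{cor:moments}]
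Take $Y_{ij}=X_{ij}/(\sigma_j\sqrt n)$. For finite $q$, we have $\omega_n(\delta)\le\mu\delta^{2-q}$ with $\mu=B_q^qn^{1-q/2}$. Choose $\delta^{q-1}=\mu$ in Theorem~\ref{thm:main} and $\delta^{q-1}=\mu/\sqrt L$ in Theorem~\ref{thm:corr}. For $q=\infty$, choose $\delta=B_\infty/\sqrt n$.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:sharp}]
Put $\kappa=n^{(q-2)/(2q-2)}\le\sqrt n$ and $b=\sqrt n/\kappa$. Choose integers $k$ such that $\lambda:=\kappa/k\to0$, $k\le\kappa\log n$ and $6^k\le d$. Let $\mathcal Y$ consist of the vectors in $\{0,\pm1\}^k$ with exactly $s$ nonzero entries, where $s$ is fixed below. Index the coordinates by $(a,y)\in\{1,\ldots,2^k\}\times\mathcal Y$, and repeat coordinates to reach dimension $d$.

With probability $1-\kappa/n$, an observation is \emph{dense}: its coordinate $(a,y)$ equals $\varepsilon_a$, for independent uniform signs $\varepsilon_a$. Otherwise it is \emph{sparse}: it picks a uniform cell $l\le k$ and a uniform sign $\varepsilon$, and its coordinate $(a,y)$ equals $b\varepsilon y_l$. This law is symmetric and has variances at least $1/2$. Since $b^q\kappa/n=1$ for finite $q$ and $b=1$ for $q=\infty$, we have $B_q\le2$.

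Let $K$ be the number of sparse observations and $K_y$ the number in the support of $y$. Let $N_l$ be the sum of the signs in cell $l$. Let $D$ be the largest absolute value among the $2^k$ dense sums, divided by $\sqrt{n-K}$. Cram\'er's theorem \citep[Chapter VIII]{Pet} shows that a standardized sum of $n'$ signs exceeds $x$ with probability
\[
\Phi(-x)\exp\{-x^4/(12n')+o(1)\},\qquad0\le x=o(n'^{1/3}).
\]
We use it with $n'=n-K$ and $x^2\asymp k$, for which $x^4/n'-x^4/n=o_P(1)$. It gives $D=\mu+O_P(k^{-1/2})$, where $\mu\asymp\sqrt k$ solves $2^{k+1}\Phi(-\mu)e^{-\mu^4/(12n)}=1$. Put $\beta=b/\sqrt{n-K}=\kappa^{-1}+O_P(\kappa^{-2})$ and $\iota=\mu/(2\kappa)\to0$. Then
\[
M=\max_y\frac{D+\beta\,y^\top N}{\sqrt{1+\beta^2K_y}}=\mu+\frac1\kappa\max_y\big(y^\top N-\iota K_y\big)+o_P(\kappa^{-1/2}).
\]
Let $\Theta=\max_yy^\top N$. As $y^\top N\le K_y\le K$, the last maximum lies between $\Theta-\iota K$ and $(1-\iota)\Theta$.

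Let $\Omega=\#\{l:N_l\ne0\}$ and $\Upsilon=\sum_l(|N_l|-1)_+$, and choose $s=\lfloor\E\Omega\rfloor$. Both $K-\Omega$ and $\Upsilon$ are bounded by twice the number of pairs of sparse observations that share a cell, so their means are $O(\lambda\kappa)$. Making one observation dense changes either of them by at most two. It does so only if that observation is sparse and shares its cell, which has probability at most $\lambda\kappa/n$. By the Efron--Stein inequality, their variances are $O(\lambda\kappa)=o(\kappa)$.

With probability tending to one, $\Upsilon\le s$, and then $\Theta=\Upsilon+\min(\Omega,s)$. Consequently,
\[
\Theta=s+\E\Upsilon+\min(K-\kappa,0)+o_P(\sqrt\kappa),\qquad \iota(K-\Theta)=O_P\big(\iota(\lambda\kappa+\sqrt\kappa)\big)=o_P(\sqrt\kappa).
\]
So for suitable constants $m_n$, the variable $\sqrt\kappa(M-m_n)$ converges in law to $\min(\gamma,0)$, where $\gamma$ is standard normal. Its distribution function at $-2,-1,1$ tends to $\Phi(-2),\Phi(-1),1$.

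For any Gaussian vector $Z$, the function $\chi(t)=\Phi^{-1}(\Pb(\sqrt\kappa(\nm Z-m_n)\le t))$ is concave \citep{Ehr}. Thus $\chi(1)\le3\chi(-1)-2\chi(-2)$. If $\chi(-2)$ and $\chi(-1)$ are close to $-2$ and $-1$, then $\chi(1)\le2$. The three limits therefore cannot all be matched to within a small absolute constant.
\end{proof}

\begin{remark}[Failure of moment matching]\label{rem:matching}
A variant of this law shows that $\Delta_n^X$ can tend to one when $\log d\gg n^{(q-2)/(3q-2)}$. Related lower bounds for ordinary sums appear in \citet{CCKK}. Take an integer $\kappa$ with $n^{(q-2)/(3q-2)}\ll\kappa\ll n^{(q-2)/(2q-2)}$ and $\kappa\ll\log d$. Use $k=4\kappa$, $\mathcal Y=\{\pm1\}^k$ and $b=(n/\kappa)^{1/q}$, so that again $B_q\le2$. Put $\delta=b/\sqrt n$, and let $2^{k+1}\Phi(-\mu)=1$. Then $\mu\delta\to0$ and $k^{-1/2}=o(\delta\kappa)$. All denominators are at least $\sqrt n$, so $M\le\mu+(1+o_P(1))\delta\kappa$. On the other hand, with independent standard normal $\gamma_l$,
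\[
\nm{Z^X}=\big(1+O(\kappa\delta^2)\big)\Big(\mu+O_P(k^{-1/2})+\frac\delta2\sum_{l\le k}|\gamma_l|\Big)=\mu+\big(\sqrt{8/\pi}+o_P(1)\big)\delta\kappa .
\]
Since $\sqrt{8/\pi}>1$, the two laws separate completely.
\end{remark}

\subsection{Technical Lemmas}\label{sec:lemmas}
We use two standard maximal inequalities. First, let $U$ be a sum of independent centered vectors bounded by $r$, with $\Var(U_j)\le v$ for all $j$. Bernstein's inequality \citep[Chapter 2]{BLM} gives
\begin{equation}\label{eq:bernstein}
\E\nm U\le C(\sqrt{vL}+rL).
\end{equation}
Second, martingale differences $D_i$ in $\R^d$ satisfy
\begin{equation}\label{eq:type}
\E\Big\Vert\sum_iD_i\Big\Vert_\infty^2\le2eL\sum_i\E\nm{D_i}^2 .
\end{equation}
This is the $2$-smoothness inequality for the $\ell_{2L}$ norm \citep{Pin}, a norm that is within a factor $\sqrt e$ of the maximum norm.

\begin{lemma}\label{lem:moments}
Assume \eqref{eq:standing} with $\rho$ small. Then:
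\begin{enumerate}
\item[(a)] $1/2\le n\E\bar Y_{1j}^2\le n\delta^2$, $p\le2\rho$ and $|\E\bar Y_{1j}|\le C\rho/\sqrt n$;
\item[(b)] $\E\zeta\le C(\delta\sqrt L+\rho/L)$ and $\E\nm{\hat S-\E\hat S}^2\le C\rho$;
\item[(c)] $m\le C\sqrt L$ and $\Var(W)\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $n\E\bar Y_{1j}^2\ge1-\E Q\ge1/2$ and $p\le\E Q/(n\delta^2)$. Also $|\E\bar Y_{1j}|\le|\E Y_{1j}|+(p\,\E Q/n)^{1/2}$. This proves (a).

Next, $|V_j^2-1|\le|\bar V_j^2-\E\bar V_j^2|+Q+\E Q$. Apply \eqref{eq:bernstein} with $r=v=\delta^2$ to the first term, and apply \eqref{eq:type} to $\hat S-\E\hat S$. This proves (b).

In particular, $\E\max_jV_j^2\le C$. Symmetrization gives $m\le\nm{\E S}+C\sqrt L\,\E\max_jV_j$. If $W=|S_J|$, then replacing $Y_i$ by an independent copy $\tilde Y_i$ lowers $W$ by at most $|Y_{iJ}-\tilde Y_{iJ}|$. The one-sided Efron--Stein inequality \citep[Theorem 3.1]{BLM} gives $\Var(W)\le4\E\max_jV_j^2$.
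\end{proof}

\begin{lemma}\label{lem:freeze}
Suppose that $f(y_1,\ldots,y_n)$ changes by at most $2(\nm{y_i}+\nm{\tilde y_i})$ when $y_i$ is replaced by $\tilde y_i$. Then $\E(f(Y)-f(Y'))^2\le32\,\omega_n(\delta)$.
\end{lemma}
\begin{proof}
Given $A$, the two values are IID, so the left side equals $2\E\Var(f(Y)\mid A)$. Setting $I_i=0$ removes the dependence on $(I_i,B_i)$ and changes $f(Y)$ by at most $4I_i\nm{B_i}$. Apply the Efron--Stein inequality conditionally on $A$.
\end{proof}

The next lemma is a version for sums of the anti-concentration inequality of \citet{Naz}. Anti-concentration for non-Gaussian maxima was studied earlier by \citet{DZ}.

\begin{lemma}\label{lem:anti}
Let $U=\sum_i\xi_i$, where the $\xi_i$ are independent, centered and bounded by $\delta$, and $\Var(U_j)\ge v>0$ for all $j$. For any $h\in\R^d$, the variable $F=\max_j(h_j+U_j)$ satisfies
\[
\Pb(t\le F\le t+\epsilon)\le2v^{-1}(\epsilon+4\delta)\,\E\nm U .
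\]
For a centered Gaussian vector $U$, this holds with $\delta=0$.
\end{lemma}
\begin{proof}
Let $\Psi$ be convex, with $\Psi'(x)=\min\{(x-t+2\delta)_+,\epsilon+4\delta\}$. Let $J$ be the first maximizing index. Replacing $\xi_i$ by an independent copy $\xi_i'$ gives a variable $F^{(i)}$ with the law of $F$, and $F^{(i)}\ge F+D_i$ for $D_i=\xi_{iJ}'-\xi_{iJ}$. As $\Psi$ is nondecreasing and $|D_i|\le2\delta$,
\[
0=\sum_i\E[\Psi(F^{(i)})-\Psi(F)]\ge\sum_i\E\Big[\Psi'(F)D_i+\frac12D_i^2\,\ind{t\le F\le t+\epsilon}\Big].
\]
Given $\xi$, the conditional mean of $\sum_iD_i$ is $-U_J$, and that of $\sum_iD_i^2$ is at least $v$. This proves the bound. The Gaussian case follows by writing $U$ as a limit of sums of small bounded vectors.
\end{proof}

\begin{lemma}\label{lem:realize}
Let $\theta>0$ be small. Let $H$ be a distribution function that satisfies \eqref{eq:midpoint} and has jumps at most $\theta$. Suppose that $H(m-\ell)<\theta$, $H(m+\ell)>1-\theta$ and $m\ge C\ell/\theta^2$. Then some centered Gaussian vector $Z$ satisfies $\sup_t|H(t)-\Pb(\nm Z\le t)|\le C\theta$.
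\end{lemma}
\begin{proof}
Let $f=\Phi^{-1}\circ H$ on the interval $I=\{\theta\le H\le1-\theta\}$. The derivative of $\Phi^{-1}$ is at most $C/\theta$ on $[\theta/2,1-\theta/2]$. So \eqref{eq:midpoint} gives $f((s+t)/2)\ge(f(s)+f(t))/2-C\theta$ on $I$.

We pass from midpoints to general convex combinations by a standard argument. Write $x_\lambda=(1-\lambda)s+\lambda t$, and let $D<\infty$ be the supremum of $(1-\lambda)f(s)+\lambda f(t)-f(x_\lambda)$ over $s,t\in I$ and $\lambda\in[0,1]$. We may take $\lambda\le1/2$, and then $x_\lambda$ is the midpoint of $s$ and $x_{2\lambda}$. Hence $D\le D/2+C\theta$. The least concave majorant $\chi_0$ of $f$ is therefore within $C\theta$ of $f$. It is nondecreasing because $f$ is.

Since the jumps are small, there are interior points $t_0<t_1$ of $I$ with $H(t_0)\le3\theta$ and $H(t_1)\ge1-3\theta$. Put $\chi(t)=\chi_0(t)+\theta(t-m)/\ell$ on $[t_0,t_1]$, and extend $\chi$ affinely with its slopes at the endpoints. Then $\chi$ is concave, its slope is at least $\theta/\ell$, and $\sup|\Phi\circ\chi-H|\le C\theta$. The inverse $\psi=\chi^{-1}$ is convex, and $\Phi\circ\chi$ is the distribution function of $\psi(\gamma)$ for a standard normal $\gamma$.

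Write $\psi(z)=\sup_r(\alpha_r+\beta_rz)$, using supporting lines at points of $[\chi(t_0),\chi(t_1)]$. Here $0\le\beta_r\le\ell/\theta$. Since $\chi(t_1)\le C/\theta$, we also have $\alpha_r\ge m-C\ell/\theta^2$. Let $N=\lceil\theta^{-2}\rceil$. The hypothesis on $m$ makes $\alpha_r\ge\sqrt{2N}\beta_r$, so that
\[
(x,x')\mapsto\sup_r\Big\{\sqrt2\,\beta_r\Vert x\Vert_2+(\alpha_r-\sqrt{2N}\beta_r)\frac{\Vert x'\Vert_2}{\sqrt{N'}}\Big\}
\]
is a seminorm on $\R^N\times\R^{N'}$. Evaluate it at a standard Gaussian vector and let $N'\to\infty$. The limit law is that of $\psi(\sqrt2(\Vert x\Vert_2-\sqrt N))$ with $x$ standard Gaussian. It is continuous, and by the Berry--Esseen bound for the chi distribution it is within $C/\sqrt N\le C\theta$ of the law of $\psi(\gamma)$.

Every seminorm in finite dimension is a pointwise limit of maxima of finitely many absolute values of linear forms. The limit law is thus a weak limit of laws of variables $\nm Z$. Weak convergence to a continuous law is uniform, which completes the proof.
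\end{proof}

\begin{lemma}\label{lem:records}
For independent standard normal $\gamma_k$, the variable
\[
\Gamma=\sup_{N\ge1}\max_\pm\Big|\max_{k\le N}(\pm\gamma_k)-\sqrt{2\log N}\Big|
\]
has a finite second moment.
\end{lemma}
\begin{proof}
Let $x\ge3$ and $y_N=\sqrt{2\log N}$. For either sign, an upward deviation larger than $x$ has probability at most
\[
\sum_k\Phi(-y_k-x)\le e^{-x^2/2}\sum_kk^{-1}e^{-3y_k}\le Ce^{-x^2/2}.
\]
A downward deviation has probability at most $\sum_N\Phi(y_N-x)^N$. The terms with $y_N\le x/2$ sum to at most $2\Phi(-x/2)$. Each other term is at most $\exp(-ce^{y_N})\le CN^{-2}$, so these sum to at most $Ce^{-x^2/8}$.
\end{proof}

\subsection{Ehrhard's inequality for sums}\label{sec:ehrhard}
\begin{proof}[\bfseries Proof of Theorem~\ref{thm:ehrhard}]
The notation of this proof is independent of the preceding ones. Let $\Lambda=\Phi^{-1}(1-\eta)\ge1$, $R=3\Lambda$ and $\gamma=c\eta R^{-6}$, where $c$ is small.

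\emph{Step 1: smoothing.} Define
\[
f_n^\pm(y)=\Lambda-\min\Big\{4\Lambda,\frac{\gamma}{2\delta}\dist(y,A_\pm)\Big\},\qquad
f_{i-1}^\pm(y)=\Phi^{-1}\big(\E\,\Phi(f_i^\pm(y+\xi_i))\big).
\]
All these functions take values in $[-3\Lambda,\Lambda]$. Since $\Phi(f_0^\pm(0))\ge(1-\eta)\Pb(S\in A_\pm)$, we have $f_0^\pm(0)\ge z_\pm$.

For $t\ge0$, the map $p\mapsto\Phi(\Phi^{-1}(p)+t)$ is concave, because its derivative $\exp\{-t\Phi^{-1}(p)-t^2/2\}$ is nonincreasing. Jensen's inequality and backward induction then show that every $f_i^\pm$ is Lipschitz with constant $\gamma/(2\delta)$. Moreover, $f_{i-1}^\pm(y)$ lies between the extreme values of $f_i^\pm(y+x)$ over $\nm x\le\delta$. Hence
\begin{equation}\label{eq:small}
|f_i^\pm(y+x)-f_{i-1}^\pm(y)|\le\gamma\qquad\text{whenever }\nm x\le\delta .
\end{equation}

\emph{Step 2: the coupling.} Let $\xi_i'$ be copies of $\xi_i$ and let $U_i$ be uniform on $[0,1]$, all independent. We build processes $S_i^\pm$ with $S_0^\pm=0$, adapted to the filtration generated by the triples $(\xi_i,\xi_i',U_i)$. Put
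\[
a_i=\frac{f_i^+(S_i^+)+f_i^-(S_i^-)}2,\qquad b_i=\frac{f_i^+(S_i^+)-f_i^-(S_i^-)}2,
\]
so that $|a_i|+|b_i|\le R$. Fix $i$ and condition on the first $i-1$ steps. Abbreviate $a=a_{i-1}$ and $b=b_{i-1}$. For $\nm x\le\delta$, define
\[
v^\pm(x)=f_i^\pm(S_{i-1}^\pm+x)-(a\pm b),\qquad\alpha=\frac{v^++v^-}2,\qquad\beta=\frac{v^+-v^-}2,\qquad u=-b\alpha-\frac a2\beta .
\]
By \eqref{eq:small}, $|\alpha|+|\beta|\le\gamma$. Thus $r_i:=|u(\xi_i')-u(\xi_i)|\le2R\gamma\le1$. Set $S_i^\pm=S_{i-1}^\pm+\xi_i^\pm$, where
\[
\xi_i^\pm=\begin{cases}\xi_i'&\text{if }U_i<\pm\big(u(\xi_i')-u(\xi_i)\big),\\ \xi_i&\text{otherwise.}\end{cases}
\]
Write $\E_i$ for the conditional expectation and $\av{\cdot}$ for integration against the law of $\xi_i$. Since $\xi_i$ and $\xi_i'$ are exchangeable, every bounded function $\phi$ satisfies
\begin{equation}\label{eq:tilt}
\E_i\,\phi(\xi_i^\pm)=\av\phi\pm\frac12\E_i\big[(u(\xi_i')-u(\xi_i))(\phi(\xi_i')-\phi(\xi_i))\big]=\av\phi\pm\big(\av{u\phi}-\av u\av\phi\big).
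\end{equation}

\emph{Step 3: one-step expansions.} Let $\mathcal E_i=\av{\alpha^2+\beta^2}$. For $|f|\le R$ and $|v|\le\gamma$,
\[
\Phi(f+v)-\Phi(f)=\varphi(f)\big\{v-fv^2/2+O(R^2|v|^3)\big\}.
\]
The definition of $f_{i-1}^\pm$ says that $\av{\Phi(a\pm b+v^\pm)}=\Phi(a\pm b)$. Therefore
\[
\av{v^\pm}=\tfrac12(a\pm b)\av{(\alpha\pm\beta)^2}+O(R^2\gamma\mathcal E_i).
\]
In particular, $\av u\av{v^\pm}=O(R^2\gamma\mathcal E_i)$. Let $\Delta a=a_i-a$ and $\Delta b=b_i-b$. Then \eqref{eq:tilt} and the choice of $u$ give, up to errors $O(R^2\gamma\mathcal E_i)$,
\begin{align}
\E_i\Delta a&\approx\av{\tfrac a2(\alpha^2+\beta^2)+b\alpha\beta+u\beta}=\tfrac a2\av{\alpha^2},\label{eq:da}\\
\E_i\Delta b&\approx\av{\tfrac b2(\alpha^2+\beta^2)+a\alpha\beta+u\alpha}=\tfrac12\av{b(\beta^2-\alpha^2)+a\alpha\beta}.\label{eq:db}
\end{align}
We have $\Delta a=\alpha(\xi_i)$ and $\Delta b=\beta(\xi_i)$ unless $U_i<2R\gamma$, an event that is independent of $(\xi_i,\xi_i')$. On that event, the squares of all four quantities are at most $C\sum_\pm\{v^\pm(\xi_i)^2+v^\pm(\xi_i')^2\}$. Hence
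\begin{equation}\label{eq:second}
\E_i(\Delta a)^2=\av{\alpha^2}+O(R\gamma\mathcal E_i),\qquad\E_i(\Delta b)^2=\av{\beta^2}+O(R\gamma\mathcal E_i).
\end{equation}

\emph{Step 4: the total amount of resampling.} By \eqref{eq:da}--\eqref{eq:second}, up to errors $O(R^3\gamma\mathcal E_i)$,
\begin{align*}
\E_i(a_i^2-a^2)&\approx(1+a^2)\av{\alpha^2}\ge\av{\alpha^2},\\
\E_i(b_i^2-b^2)&\approx\av{(1+b^2)\beta^2-b^2\alpha^2+ab\alpha\beta}\ge\av{\beta^2}-R^2\av{\alpha^2}.
\end{align*}
The last inequality uses $b^2\beta^2+ab\alpha\beta\ge-a^2\alpha^2/4$. So the process $b_i^2+(R^2+1)a_i^2$ has conditional drift at least $(1-CR^5\gamma)\mathcal E_i\ge\mathcal E_i/2$. It stays in $[0,2R^4]$. Since $u^2\le R^2(\alpha^2+\beta^2)$, we conclude that
\begin{equation}\label{eq:energy}
\sum_i\E\,\mathcal E_i\le4R^4,\qquad\sum_i\E\,r_i^2\le8R^6 .
\end{equation}

\emph{Step 5: both copies reach their targets.} By \eqref{eq:da}, \eqref{eq:second} and $|\Delta a|\le\gamma$,
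\[
\E_i[\Phi(a_i)-\Phi(a)]=\varphi(a)\Big\{\E_i\Delta a-\frac a2\E_i(\Delta a)^2\Big\}+O(\gamma\mathcal E_i)=O(R^2\gamma\mathcal E_i).
\]
Summing over $i$ and using \eqref{eq:energy}, we get $\E\Phi(a_n)\ge\Phi(a_0)-CR^6\gamma\ge\Phi((z_++z_-)/2)-\eta$. If $\dist(S_n^\pm,A_\pm)>8\Lambda\delta/\gamma$ for either sign, then $a_n\le(\Lambda-3\Lambda)/2=-\Lambda$, and so $\Phi(a_n)\le\eta$. Therefore
\begin{equation}\label{eq:both}
\Pb\big(\dist(S_n^\pm,A_\pm)\le8\Lambda\delta/\gamma\text{ for both signs}\big)\ge\Phi\Big(\frac{z_++z_-}2\Big)-2\eta .
\end{equation}

\emph{Step 6: returning to the original sum.} The function $F(x)=\dist(x,(A_++A_-)/2)$ is convex and $1$-Lipschitz. Let $w$ be its subgradient at $S$ of least Euclidean norm. Then $\Vert w\Vert_1\le1$, and $w$ is a function of $\xi_1,\ldots,\xi_n$ alone. On the event in \eqref{eq:both},
\begin{equation}\label{eq:subgrad}
F(S)\le F\Big(\frac{S_n^++S_n^-}2\Big)+\frac12\big|w^\top(S_n^++S_n^--2S)\big|\le\frac{8\Lambda\delta}\gamma+\frac12\big|w^\top(S_n^++S_n^--2S)\big| .
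\end{equation}
At most one of the two copies is resampled at each step. With $D_i=\xi_i'-\xi_i$, we thus have
\[
S_n^++S_n^--2S=\sum_ir_iD_i+\sum_i\big(\ind{U_i<r_i}-r_i\big)D_i=:P_1+P_2 .
\]
Exchanging $\xi_i$ and $\xi_i'$ changes the sign of $r_iD_i$, so $P_1$ is a sum of martingale differences. By \eqref{eq:type} and \eqref{eq:energy},
\[
\E(w^\top P_1)^2\le\E\nm{P_1}^2\le CR^6\delta^2L .
\]
For $P_2$, condition on all the $\xi_i$ and $\xi_i'$. This fixes $w$ and every $D_i$, and $r_i$ becomes a function of $U_1,\ldots,U_{i-1}$. Hence $w^\top P_2$ is a sum of scalar martingale differences. Using $|w^\top D_i|\le2\delta$ and the Cauchy--Schwarz inequality,
\[
\E(w^\top P_2)^2\le\E\sum_ir_i(w^\top D_i)^2\le2\delta\Big(\sum_i\E\,r_i^2\Big)^{1/2}\Big(\E\max_j\sum_iD_{ij}^2\Big)^{1/2}\le CR^3\delta\sigma .
\]
By Chebyshev's inequality, outside an event of probability $\eta$, the right side of \eqref{eq:subgrad} is at most
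\[
C\big(\eta^{-1}R^7\delta+\eta^{-1/2}R^3\delta\sqrt L+\eta^{-1/2}R^{3/2}\sqrt{\delta\sigma}\big).
\]
This is at most $\epsilon$, because $R^2\le18\log(1/\eta)$. Together with \eqref{eq:both}, this proves the theorem.
\end{proof}

\end{document}
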